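\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\black}{\mathbb{B}}
\newcommand{\white}{\mathbb{W}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\One}{\mathbf{1}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ft}{\mathbb{F}_2}

\newtheorem{MyThm}{Theorem}[section]
\newtheorem{MyLem}[MyThm]{Lemma}
\newtheorem{MyCorr}[MyThm]{Corollary}
\newtheorem{MyDef}[MyThm]{Definition}
\newtheorem{MyExa}[MyThm]{Example}
\newtheorem{MyPro}[MyThm]{Proposition}

\begin{document}

\title{On the Number of Fixed-Points of Threshold Models over Sparse Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many fixed-points the binary linear threshold model can have when each of $n$ players has at most $d$ neighbors. Adam, Dahleh and Ozdaglar exhibited $2^{n/3}$ fixed-points on a cycle graph. We show that bounded degree is compatible with almost one bit of freedom per player, and we measure what must be lost. In all the statements below, $d$ is large and $n\geq d^3$.

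For unweighted graphs, the maximum is $2^ne^{-\delta n}$, where $\delta$ lies between constant multiples of $(\log d)^2/d$ and $(\log d)^3/d$. The lower bound on the count comes from the majority rule on an explicit family of Cayley graphs. We then settle two weighted versions of the question, both with symmetric weights and no self-loops. For non-negative weights of total at most $d$ per player, counting the fixed-points of margin at least $1$, we get $\delta=\Theta((\log d)^2/d)$. For arbitrary real weights on graphs of maximum degree $d$, we get $\delta=(\frac12+o(1))(\log d)/d$.
\end{abstract}

\section{Introduction}

A population whose members want to agree with their contacts need not end up in agreement. Different groups may keep different standards or opinions, each individual being satisfied with the choices nearby. The threshold model of Granovetter \cite{GRA}, placed on a network, gives a simple account of this: a player adopts an action exactly when enough neighbors do. The fixed-points of the model are equilibria of a coordination game, and their number measures how little the network by itself says about the outcome.

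Adam, Dahleh and Ozdaglar \cite[Section 6]{ADO} introduced the maximum number $\overline{F}$ of fixed-points over all connected graphs on $n$ players and all thresholds. They constructed $2^{n/3}$ fixed-points on a cycle graph, and then turned to the complexity of counting. Their example has two neighbors per player. It leaves open what can be achieved with a larger, but still bounded, number of neighbors.

In this paper, we take up that question for networks of maximum degree $d$, with $d$ large and $n\geq d^3$. We write the largest count as $2^ne^{-\delta n}$ and estimate the loss $\delta$ per player. There are three groups of results.

We first show that $\delta=O((\log d)^3/d)$ for unweighted graphs. In particular, the exponent $1/3$ can be replaced by any constant below $1$ without leaving bounded degree. The players of our construction are binary strings, and adjacency is defined through windows of consecutive positions. A short list of balance conditions forces every player to agree with a majority of the neighbors, by exactly one vote.

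We then show that no unweighted graph can do much better: $\delta\geq(\frac1{16}-o(1))(\log d)^2/d$. The proof hides a random set of players and asks how well their actions can be guessed from the others. One logarithm comes from varying the size of the hidden set. The other comes from hiding players at unequal rates, and it uses the fact that the players coordinate. Our two bounds for unweighted graphs differ by a factor of order $\log d$, which we do not remove.

We finally consider symmetric weights without self-loops, where our bounds match. For non-negative weights of total at most $d$ per player, and fixed-points of margin at least $1$, the loss has order exactly $(\log d)^2/d$. For arbitrary real weights and maximum degree $d$, it is $(\frac12+o(1))(\log d)/d$. Thus a sparse unweighted network has exponentially fewer equilibria under coordination than the best network of the same degree has under anti-coordination.

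The paper is related to work on fixed-points of Boolean networks. The feedback bound of Riis \cite{RIIS} and Aracena \cite{ARA} says here that the actions on an independent set are determined by the remaining actions. It gives $\delta\geq(\log 2)/(d+1)$, and we know of no better published bound in terms of the degree. Aracena, Richard and Salinas \cite{ARS} treat AND--OR--NOT rules. Gadouleau, Richard and Riis \cite{GRR} use codes to obtain $2^n/\mathrm{poly}(n)$ fixed-points from monotone rules on the complete graph, but these rules are not required to be threshold rules. Closest to our result on real weights is the theorem of Spink \cite{SPI}, conjectured by Holzman: a quadratic function on the $n$-cube has at most $\binom{n}{\lfloor n/2\rfloor}$ strict local maxima. We show that copies of his extremal example are asymptotically optimal under a degree constraint. In statistical mechanics, fixed-points are known as metastable states; see \cite{NS} for lattices with random weights.

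Several of our tools are borrowed. The alternating sum behind our construction is the combination formula for sparse grids \cite{GSZ}. Lemma \ref{area} is a form of the area theorem for erasure channels \cite{AKB}, together with the variance computation behind the pinning lemma \cite{MON,RT}. The use of Jensen's inequality in Lemma \ref{rates} parallels the occupancy argument of \cite{DJPR}. The least eigenvalue, which governs Proposition \ref{spectral}, is known to control uniqueness of equilibria in games with linear best replies \cite{BKD}.

Section 2 gives the model and Section 3 states the results. Section 4 contains the constructions. Section 5 develops the hiding argument, Section 6 derives the upper bounds, and Section 7 concludes. Section 4 can be read independently of Sections 5 and 6. The standard inequalities we use are stated in Appendix \ref{app}.

\section{Model}

We use the two models of \cite{ADO}. The players are $1,\dots,n$, and each plays an action in $\{\black,\white\}$. Logarithms and entropies are natural. Asymptotic notation refers to $d\to\infty$ and is uniform in everything else, including $n$.

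\subsection{The Primary Model}

The players are the vertices of a simple undirected graph, and $\N_i$ is the set of neighbors of $i$. Player $i$ has an integer threshold $k_i\geq0$. An action profile is a \emph{fixed-point} if every player $i$ plays $\black$ exactly when at least $k_i$ members of $\N_i$ do. The \emph{majority rule} is the case where $|\N_i|$ is odd and $k_i=(|\N_i|+1)/2$.

\subsection{The Extension Model}

Each edge now carries a non-zero real weight $w_{ij}=w_{ji}$, and the thresholds are real. In a fixed-point, player $i$ plays $\black$ exactly when the edges from $i$ to neighbors playing $\black$ have total weight at least $k_i$. We set $w_{ij}=0$ on non-edges and write $W=(w_{ij})$. We always assume $w_{ii}=0$, since heavy self-loops can make every profile a fixed-point. The \emph{load} of $W$ is $\max_i\sum_j|w_{ij}|$. In the primary model, it is the maximum degree.

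\section{Description of the Fixed-Points}

\subsection{From Thresholds to Margins}

We encode $\black$ by $1$ and $\white$ by $-1$.

\begin{MyDef}
A network is a pair $(W,\theta)$, where $W$ is a real symmetric $n\times n$ matrix with zero diagonal and $\theta\in\mathbb{R}^n$. For $x\in\{-1,1\}^n$, put $y_i(x)=(Wx)_i-\theta_i$. The margin of $x$ is $\min_ix_iy_i(x)$, and $x$ is a robust fixed-point if its margin is at least $1$. If there are $2^ne^{-D}$ robust fixed-points, we call $D\in[0,\infty]$ the deficiency of the network.
\end{MyDef}

A robust fixed-point is one that survives when each $\theta_i$ is moved by less than $1$. In the primary model, take $\theta_i=2k_i-1-|\N_i|$. If $s$ neighbors of $i$ play $\black$, then $y_i=2(s-k_i)+1$. Hence the robust fixed-points are exactly the fixed-points. In the extension model, the same can be arranged by lowering the thresholds slightly to remove ties and then scaling. This preserves the graph, though not the load.

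\begin{MyPro}\label{restrict}
If $(W,\theta)$ has deficiency $D$ and $S$ is a non-empty set of players, then the principal submatrix of $W$ on $S$ has deficiency at most $D$ for a suitable $\theta'\in\mathbb{R}^S$.
\end{MyPro}

\begin{proof}
Some assignment of actions outside $S$ is shared by at least $2^{|S|}e^{-D}$ robust fixed-points. Absorb its contribution into $\theta$.
\end{proof}

\subsection{An Overview of the Results}

We consider three maxima, each over connected networks with $n$ players. Let $F(n,d)$ and $F_{\rm ext}(n,d)$ be the largest numbers of fixed-points at maximum degree at most $d$, in the primary and the extension model respectively. Let $F_+(n,d)$ be the largest number of robust fixed-points when the weights are non-negative and the load is at most $d$. Thus $F(n,d)\leq F_+(n,d)$.

\begin{MyThm}\label{main}
For some constant $C$, all large integers $d$ and all $n\geq d^3$,
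\[
2^n\exp\Big(-C\,\frac{n\log^3d}{d}\Big)\ \leq\ F(n,d)\ \leq\ 2^n\exp\Big(-\Big(\frac1{16}-o(1)\Big)\frac{n\log^2d}{d}\Big).
\]
\end{MyThm}

The upper bound extends to non-negative weights, and there it has the right order.

\begin{MyThm}\label{plus}
For all large integers $d$ and all $n\geq d^3$,
\[
F_+(n,d)=2^n\exp\Big(-\Theta\Big(\frac{n\log^2d}{d}\Big)\Big).
\]
\end{MyThm}

For unrestricted weights we also obtain the leading constant.

\begin{MyThm}\label{ext}
For all large integers $d$ and all $n\geq d^3$,
\[
F_{\rm ext}(n,d)=2^n\exp\Big(-\Big(\frac12+o(1)\Big)\frac{n\log d}{d}\Big).
\]
Weights in $\{-1,1\}$ suffice for the lower bound.
\end{MyThm}

The three upper bounds hold for every $n$, and for disconnected networks as well.

\section{On Networks with Many Fixed-Points}

In each construction, $W-I$ has low rank. Many profiles $x$ then give the same vector $(W-I)x$. If we take that vector as $\theta$, all of them satisfy $y_i(x)=x_i$. We begin with two weighted examples, and then pass to unweighted graphs.

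\subsection{Complete Graphs}

\begin{MyPro}\label{negative}
The complete graph on $m$ players with all weights $-1$ has deficiency at most $\frac12\log m+O(1)$ for a suitable $\theta$.
\end{MyPro}

\begin{proof}
We have $(Wx)_i-x_i=-\sum_jx_j$. This takes the same value on $\binom{m}{\lfloor m/2\rfloor}$ profiles.
\end{proof}

\begin{MyPro}\label{code}
For $m\geq2$, there is a network on $m$ players with all off-diagonal weights in $(0,3]$ and deficiency $O(\log^2m)$.
\end{MyPro}

\begin{proof}
Let $r=\lceil16\log m\rceil$. By Hoeffding's inequality, two independent uniform vectors in $\{-1,1\}^r$ have inner product at least $r/2$ with probability at most $e^{-r/8}\leq m^{-2}$. So there are $u_1,\dots,u_m\in\{-1,1\}^r$ with $\langle u_i,u_j\rangle<r/2$ for all $i\neq j$. Put $w_{ij}=1-\frac2r\langle u_i,u_j\rangle$ for $i\neq j$. The same expression equals $-1$ at $i=j$, so
\[
(Wx)_i-x_i=\sum_jx_j-\frac2r\Big\langle u_i,\sum_jx_ju_j\Big\rangle.
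\]
The right side is determined, for all $i$, by $r+1$ sums of $m$ signs. At least $2^m/(m+1)^{r+1}$ profiles share the values of these sums.
\end{proof}

\subsection{Window Graphs}

Without weights, we need a sparse matrix of low rank with $-1$ on the diagonal and only $0$ or $1$ elsewhere. Fix an integer $t\geq2$. For a non-zero string $s\in\Ft^{2t}$, let $u(s)$ and $v(s)$ be the positions of its first and last $1$.

\begin{MyDef}
Let $S_t$ be the set of non-zero $s\in\Ft^{2t}$ with
\[
u(s)\leq t<v(s)\quad\text{and}\quad v(s)-u(s)\leq t.
\]
The window graph $G_t$ has vertex set $\Ft^{2t}$, and $z$ is adjacent to $z+s$ for every $s\in S_t$.
\end{MyDef}

So two strings are adjacent when they differ in both halves, and all their differences fit in $t+1$ consecutive positions.

\begin{MyExa}
We have $S_2=\{1010,1110,0110,0101,0111\}$, and $G_2$ is the $5$-regular Clebsch graph.
\end{MyExa}

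For $0\leq a\leq t$, let $V_a$ be the subspace of strings supported in $\{a+1,\dots,a+t\}$. For $1\leq a\leq t$, let $U_a$ be the subspace of strings supported in $\{a,\dots,a+t\}$.

\begin{MyLem}\label{identity}
As functions on $\Ft^{2t}$,
\[
\One_{S_t}-\One_{\{0\}}=\sum_{a=1}^t\One_{U_a}-\sum_{a=0}^t\One_{V_a}.
\]
\end{MyLem}

\begin{proof}
At $0$, both sides equal $-1$. Let $s\neq0$, $u=u(s)$ and $v=v(s)$. Then $s\in U_a$ exactly when $\max(1,v-t)\leq a\leq\min(t,u)$, and $s\in V_a$ exactly when $\max(0,v-t)\leq a\leq\min(t,u-1)$.

If $v\leq t$, both sums equal $u$. If $u>t$, both equal $2t-v+1$. If $u\leq t<v$, they equal $\max(0,u-v+t+1)$ and $\max(0,u-v+t)$. Their difference is then $1$ when $v-u\leq t$, and $0$ otherwise.
\end{proof}

\begin{MyPro}\label{window}
The graph $G_t$ has $m=4^t$ vertices, is connected, and is regular of odd degree $(t-1)2^t+1$. The majority rule on $G_t$ has at least $2^{m-4t^22^t}$ fixed-points.
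\end{MyPro}

\begin{proof}
Summing Lemma \ref{identity} over all strings gives $|S_t|-1=t2^{t+1}-(t+1)2^t$, which is the degree claim. Write $e_j$ for the unit strings. The set $S_t$ contains $e_t+e_{t+1}$, $e_1+e_{t+1}$, and $e_j+e_t+e_{t+1}$ for all $j\notin\{t,t+1\}$. These span $\Ft^{2t}$, so $G_t$ is connected.

Call $x:\Ft^{2t}\to\{-1,1\}$ \emph{balanced} if it sums to zero on every coset of every $V_a$. It then also sums to zero on every coset of every $U_a$, because $V_a\subset U_a$. By Lemma \ref{identity},
\[
\sum_{s\in S_t}x(z+s)=x(z)\quad\text{for all }z.
\]
Every balanced profile is therefore a fixed-point of the majority rule.

It remains to count balanced profiles. Let $z'\in\Ft^{2t-2}$ be $z$ with positions $t$ and $t+1$ deleted, and let $V_a'$ be the image of $V_a$. It has dimension $t-1$ for $a\in\{0,t\}$, and $t-2$ otherwise. Together, $V_0',\dots,V_t'$ have $t2^t$ cosets. A function $f:\Ft^{2t-2}\to\{-1,1\}$ has at most $2^{t-1}+1\leq2^t$ possible sums on each coset. Hence some family of at least $2^{m/4-t^22^t}$ functions has all these sums in common. Choose any $f_{00},f_{01},f_{10},f_{11}$ in the family, and define
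\[
x(z)=(-1)^{z_t+z_{t+1}}f_{z_tz_{t+1}}(z').
\]
A coset of $V_a$ is a product $Q\times Q'$, where $Q\subset\Ft^2$ records positions $t,t+1$ and $Q'$ is a coset of $V_a'$. Since $V_a$ contains $e_t$ or $e_{t+1}$, the signs $(-1)^{z_t+z_{t+1}}$ sum to zero on $Q$. The four functions have the same sum on $Q'$, so $x$ is balanced. Distinct quadruples give distinct profiles, and the bound follows.
\end{proof}

\subsection{Networks of Any Large Size}

\begin{proof}[Proof of the lower bounds in Theorems \ref{main}, \ref{plus} and \ref{ext}]
Start from a connected network with $m\leq d^2$ players and deficiency $D_0$. Take $c=\lfloor n/(m+1)\rfloor\geq2$ copies. Between $c$ and $c+m$ players remain; arrange them in a path. Join $c$ distinct path players to one player each, in distinct copies. All new edges have weight $1$. Degrees and loads in the copies grow by at most $1$, and path players have degree at most $3$.

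Give each path player a threshold equal to its degree, and lower $\theta_i$ by $1$ at each attached player of a copy. In the primary model, the latter leaves $k_i$ unchanged. If the whole path plays $\white$, any choice of robust fixed-points in the copies is a robust fixed-point of the whole. Since $m\leq n/d$, the deficiency is at most
\[
\frac nm(D_0+1)+\frac nd.
\]
For Theorem \ref{ext}, use Proposition \ref{negative} with $m=d$. For Theorem \ref{plus}, use Proposition \ref{code} with $m=\lfloor d/3\rfloor$. For Theorem \ref{main}, use $G_t$ with the largest $t$ such that $(t-1)2^t+2\leq d$. Then $(d-2)/(2t)\leq2^t\leq d$, so $D_0/m=O(t^2/2^t)=O(\log^3d/d)$.
\end{proof}

\section{On Guessing Hidden Actions}

Fix a network of finite deficiency $D$. Let $X$ be a uniformly random robust fixed-point, and let $Y_i=y_i(X)$. Thus $X_iY_i\geq1$ and $H(X)=n\log2-D$.

Given \emph{rates} $\pi\in(0,1]^n$ and $\tau\in[0,1]$, hide each player $j$ with probability $p_j=\tau\pi_j$, independently of the other players and of $X$. The observation $O_j$ is $X_j$ if $j$ is visible, and a blank otherwise. We write $O_{-i}$ for all observations except $O_i$, and $O_{-ij}$ for all except $O_i$ and $O_j$. Define
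\[
\mu_i=\E[X_i\mid O_{-i}],\qquad b(\tau)=\sum_i\pi_i\,\E\mu_i^2,\qquad|\pi|=\sum_i\pi_i.
\]
For $i\neq j$, define
\[
m_{ij}=\E[X_i\mid O_{-ij}],\qquad v_{ij}=1-m_{ij}^2,\qquad c_{ij}=c_{ji}=\Cov(X_i,X_j\mid O_{-ij}).
\]
If $v_{ij}=0$ or $v_{ji}=0$, then $c_{ij}=0$, and we read the ratios below as zero. Every function of a two-valued variable is affine, so
\begin{equation}\label{reveal}
\mu_i=m_{ij}+\One_{\{j\text{ visible}\}}\frac{c_{ij}}{v_{ji}}(X_j-m_{ji}).
\end{equation}
We also use that, for a non-constant random sign $\xi$ and any bounded random variable $Z$,
\begin{equation}\label{cov}
\Cov(\xi,Z)=\tfrac12\operatorname{Var}(\xi)\big(\E[Z\mid\xi=1]-\E[Z\mid\xi=-1]\big).
\end{equation}

\subsection{Deficiency and Predictability}

When fixed-points are numerous, hidden actions are hard to guess.

\begin{MyLem}\label{area}
The function $b$ is a polynomial, and on $[0,1]$
\[
-b'(\tau)=\sum_{i\neq j}\pi_i\pi_j\,\E\frac{c_{ij}^2}{v_{ji}}\geq0,\qquad\int_0^1b(\tau)\,d\tau\leq2D,\qquad\tau b(\tau)\leq2D.
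\]
\end{MyLem}

\begin{proof}
The quantity $\E\mu_i^2$ is affine in each $p_j$ and does not depend on $p_i$. By (\ref{reveal}), it equals $\E m_{ij}^2+(1-p_j)\E[c_{ij}^2/v_{ji}]$. The chain rule gives the first claim.

For a set $T$ of players, put $g(T)=|T|\log2+H(X_{T^c})-H(X)$. Then $g(\emptyset)=0$ and $g(T)\leq D$. For $i\notin T$,
\[
g(T\cup\{i\})-g(T)=\log2-H(X_i\mid X_{T^c\setminus\{i\}}).
\]
Let $T$ be the random hidden set. By (A1), $\partial\,\E g(T)/\partial p_i\geq\frac12\E\mu_i^2$. Hence $\frac{d}{d\tau}\E g(T)\geq\frac12b(\tau)$, and integrating gives the second claim. The third follows because $b$ is non-negative and non-increasing.
\end{proof}

A player who is hard to guess must usually be close to the threshold.

\begin{MyLem}\label{guess}
Let $a\geq0$, and let $h$ be a function of $O_{-i}$ with $\Prob(|Y_i-h|>a)\leq\varepsilon$. Then
\[
\Prob(|Y_i|>2a)\leq\E|\mu_i|+3\varepsilon.
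\]
\end{MyLem}

\begin{proof}
Put $\phi=\sign(h)\One_{\{|h|>a\}}$. If $|h|>a$ and $|Y_i-h|\leq a$, then $X_i\phi=1$. Therefore
\[
\Prob(|h|>a)-2\varepsilon\leq\E X_i\phi=\E\mu_i\phi\leq\E|\mu_i|.
\]
Finally, $\Prob(|Y_i|>2a)\leq\Prob(|h|>a)+\varepsilon$.
\end{proof}

\subsection{A Spectral Inequality}

Let $\omega=\max_{i,j}|w_{ij}|$, and consider
\[
A=\sum_{i\neq j}\pi_i\pi_jw_{ij}\E X_iX_j,\quad
\Gamma(\tau)=\sum_{i\neq j}\pi_i\pi_jw_{ij}\E c_{ij},\quad
M(\tau)=\sum_{i\neq j}\pi_i\pi_jw_{ij}\E\mu_i\mu_j.
\]
The first quantity does not depend on $\tau$. The next lemma shows that the margin forces $\Gamma$ to be large when $\tau$ is small, and that $M$ has to compensate.

\begin{MyLem}\label{split}
For every $\tau\in(0,1]$,
\[
\tau\Gamma(\tau)\geq|\pi|-b(\tau)\qquad\text{and}\qquad|A-\Gamma(\tau)-M(\tau)|\leq\omega|b'(\tau)|.
\]
\end{MyLem}

\begin{proof}
We have $Y_i\geq1$ when $X_i=1$, and $Y_i\leq-1$ when $X_i=-1$. Applying (\ref{cov}) conditionally on $O_{-i}$ gives
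\[
1-\mu_i^2\leq\Cov(X_i,Y_i\mid O_{-i})=\sum_{j\neq i}w_{ij}\One_{\{j\text{ hidden}\}}c_{ij}.
\]
The event that $j$ is hidden has probability $\tau\pi_j$ and is independent of $c_{ij}$. Take expectations, multiply by $\pi_i$ and sum over $i$ to get the first claim.

For the second, note that $\E[X_iX_j\mid O_{-ij}]=c_{ij}+m_{ij}m_{ji}$. Multiplying the expressions (\ref{reveal}) for $\mu_i$ and $\mu_j$ gives
\[
\E[\mu_i\mu_j\mid O_{-ij}]=m_{ij}m_{ji}+(1-p_i)(1-p_j)\frac{c_{ij}^3}{v_{ij}v_{ji}}.
\]
By (\ref{cov}), $|c_{ij}|\leq v_{ij}$, so the last term has absolute value at most $c_{ij}^2/v_{ji}$. Now sum with coefficients $\pi_i\pi_jw_{ij}$ and use the formula for $b'$.
\end{proof}

\begin{MyPro}\label{spectral}
Suppose that $W$ has load at most $d$, and that $W+\Lambda\diag(1/\pi_i)$ is positive semidefinite for some $\Lambda>0$. Then, for $0<\tau_0<\tau_1\leq1$,
\[
|\pi|\log\frac{\tau_1}{\tau_0}\leq2D\Big(\Lambda+\frac{1+\omega}{\tau_0}\Big)+\tau_1\Big(3\sqrt{nd\omega D}+12dD\Big).
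\]
\end{MyPro}

\begin{proof}
We have $M=\E[z^{\mathsf T}Wz]$ with $z_i=\pi_i\mu_i$. The operator norm of $W$ is at most $d$. Together with the hypothesis, this gives $-\Lambda b\leq M\leq db$.

We first bound $A$. By Lemma \ref{area}, $b(1/2)\leq4D$. By the mean value theorem, some $\tau\in[1/2,1]$ has $b(\tau)\leq4D$ and $|b'(\tau)|\leq8D$. Since $\sum_{i,j}w_{ij}^2\leq nd\omega$ and $v_{ji}\leq1$, the Cauchy--Schwarz inequality gives $\Gamma(\tau)\leq\sqrt{nd\omega|b'(\tau)|}$. Lemma \ref{split} and $\omega\leq d$ now yield
\[
A\leq\sqrt{8nd\omega D}+4dD+8\omega D\leq3\sqrt{nd\omega D}+12dD.
\]
Next, for every $\tau\in[\tau_0,\tau_1]$, Lemma \ref{split} gives
\[
\frac{|\pi|}{\tau}\leq\Gamma(\tau)+\frac{b(\tau)}{\tau}\leq A+\Big(\Lambda+\frac1{\tau_0}\Big)b(\tau)+\omega|b'(\tau)|.
\]
Integrate over $[\tau_0,\tau_1]$. By Lemma \ref{area}, the integral of $b$ is at most $2D$, and that of $|b'|$ is at most $b(\tau_0)\leq2D/\tau_0$.
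\end{proof}

\section{On Upper Bounds}

Throughout this section, $d$ is large and $L=\log d$.

\subsection{Non-negative Weights}

To apply Proposition \ref{spectral}, we need $\omega$ to be small and $|\pi|/\Lambda$ to be large. In the primary model $\omega\leq1$, and the first of the next two lemmas is not needed.

\begin{MyLem}\label{light}
Suppose that the load is at most $d$ and $D\leq nL^2/d$. There is a set $S$ of at least $(1-200/L)n$ players such that $|w_{ij}|\leq60L^3$ for all $i,j\in S$.
\end{MyLem}

\begin{proof}
Take all rates equal to $1$ and $\tau=L^3/d$. Let $S=\{i:\E|\mu_i|\leq1/10\}$. By Lemma \ref{area}, $b(\tau)\leq2n/L$, so at most $200n/L$ players lie outside $S$.

Fix $i\in S$ and put $a=20L^3$. The sum of $|w_{ik}|$ over hidden $k$ has mean at most $L^3$, so it exceeds $a$ with probability at most $1/20$. Lemma \ref{guess}, with $h=\sum_{k\text{ visible}}w_{ik}X_k-\theta_i$, gives $\Prob(|Y_i|>2a)\leq1/4$.

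Suppose that $|w_{ij}|>3a$. Let $h'$ be $h$ with the term $k=j$ omitted; it is a function of $O_{-j}$. With probability at least $1-\frac14-\frac1{20}=0.7$, we have $|h'+w_{ij}X_j|\leq3a$, and then $X_j=-\sign(w_{ij}h')$. Hence
\[
\E|\mu_j|\geq-\E[X_j\sign(w_{ij}h')]\geq0.4,
\]
so $j\notin S$.
\end{proof}

Equal rates and $\Lambda=d$ always satisfy the hypothesis of Proposition \ref{spectral}, and give $|\pi|/\Lambda=n/d$. Under coordination, unequal rates gain a logarithm.

\begin{MyLem}\label{rates}
Let $W$ have non-negative entries and load at most $d$, and let $\Lambda>0$. There is $\pi\in(0,1]^n$ such that $W+\Lambda\diag(1/\pi_i)$ is positive semidefinite and the number $\rho=d|\pi|/(n\Lambda)$ satisfies $\rho e^{\rho}\geq d/\Lambda$.
\end{MyLem}

\begin{proof}
On $[0,\infty)^n$, consider
\[
\Phi(\pi)=\tfrac12\pi^{\mathsf T}W\pi+\Lambda\sum_i(\pi_i\log\pi_i-\pi_i).
\]
The first term is non-negative, so $\Phi$ tends to infinity with $|\pi|$ and attains its minimum. A minimizer has no zero coordinate, since $s\log s$ has derivative $-\infty$ at $0$. The gradient therefore vanishes there, which gives
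\[
\pi_i=\exp\big(-(W\pi)_i/\Lambda\big)\leq1.
\]
The Hessian $W+\Lambda\diag(1/\pi_i)$ is positive semidefinite at the minimizer. Finally, $\sum_i(W\pi)_i\leq d|\pi|$, so Jensen's inequality gives $|\pi|/n\geq e^{-\rho}$. This is the stated inequality.
\end{proof}

\begin{MyThm}\label{upperplus}
Every network with non-negative weights and load at most $d$ has deficiency
\[
D\geq\Big(\frac1{16}-o(1)\Big)\frac{n\log^2d}{d}.
\]
\end{MyThm}

\begin{proof}
We may assume $D\leq nL^2/d$. By Proposition \ref{restrict}, it is enough to prove the bound for the network restricted to the set $S$ of Lemma \ref{light}, since $|S|=(1-o(1))n$. We reuse $n$ and $D$ for that network. Now $\omega\leq60L^3$ and $D\leq2nL^2/d$, so for large $d$
\[
3\sqrt{nd\omega D}+12dD\leq nL^3.
\]
Apply Lemma \ref{rates} with $\Lambda=d^{3/4}$. From $\rho e^\rho\geq d^{1/4}$ we get $\rho\geq(\frac14-o(1))L$, that is, $|\pi|\geq(\frac14-o(1))nLd^{-1/4}$. Take
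\[
\tau_0=L^4d^{-3/4},\qquad\tau_1=L^{-3}d^{-1/4}.
\]
Then $\log(\tau_1/\tau_0)=(\frac12-o(1))L$ and $(1+\omega)/\tau_0=o(\Lambda)$. Proposition \ref{spectral} gives
\[
\Big(\frac18-o(1)\Big)nL^2d^{-1/4}\leq(2+o(1))Dd^{3/4}+nd^{-1/4},
\]
and the theorem follows.
\end{proof}

This completes the proofs of Theorems \ref{main} and \ref{plus}. A few players of high degree do not change the order of the bound.

\begin{MyCorr}
In the primary model, a graph of average degree at most $d$ has at most $2^n\exp(-(\frac1{64}-o(1))n\log^2d/d)$ fixed-points.
\end{MyCorr}

\begin{proof}
At least $n/2$ players have degree at most $2d$. Apply Proposition \ref{restrict} and Theorem \ref{upperplus} to them.
\end{proof}

\subsection{Arbitrary Weights}

Here the load is not bounded, and we work within one neighborhood at a time.

\begin{MyThm}
Every network whose graph has maximum degree at most $d$ has deficiency
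\[
D\geq\Big(\frac12-o(1)\Big)\frac{n\log d}{d}.
\]
\end{MyThm}

\begin{proof}
We may assume $D\leq nL/d$. Take all rates equal to $1$ and $\tau=L^2/d$. By Lemma \ref{area}, $b(\tau)\leq2n/L$. So all but $2nL^{-1/3}$ players satisfy $\E|\mu_i|\leq L^{-1/3}$. Fix such a player $i$.

Let $K=\lfloor d/L^3\rfloor$. Let $J$ consist of $K$ neighbors $j$ with the largest values of $|w_{ij}|$, or of all the neighbors if there are fewer. Put $\sigma^2=\sum_{j\notin J}w_{ij}^2$, $a=\sigma\sqrt{\tau L}$, and
\[
h=\sum_{\substack{j\in J\\ j\text{ visible}}}w_{ij}X_j+\frac1{1-\tau}\sum_{\substack{j\notin J\\ j\text{ visible}}}w_{ij}X_j-\theta_i.
\]
Some member of $J$ is hidden with probability at most $\tau K\leq1/L$. Given $X$, the second term has mean $\sum_{j\notin J}w_{ij}X_j$ and variance at most $2\tau\sigma^2$. Chebyshev's inequality then gives $\Prob(|Y_i-h|>a)\leq3/L$; this bound also holds if $\sigma=0$. By Lemma \ref{guess},
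\[
\Prob(|Y_i|\leq2a)=1-o(1).
\]
Since $|Y_i|\geq1$, it follows that $\sigma>0$, and so $|J|=K$.

The same event is rare for a uniformly random profile. If $|w_{ij}|\geq a$ for all $j\in J$, condition on the actions outside $J$ and use (A4): the probability is $O(K^{-1/2})$. Otherwise $|w_{ij}|<a$ for all $j\notin J$. Condition on the actions in $J$ and use (A5): the probability is $O(a/\sigma)$. In both cases it is $O(L^{3/2}d^{-1/2})$. The event depends only on the actions in $\N_i$, so (A2) gives
\[
|\N_i|\log2-H(X_{\N_i})\geq\Big(\frac12-o(1)\Big)L.
\]
This holds for $(1-o(1))n$ players. Each player lies in at most $d$ neighborhoods, so by (A3) the left sides sum to at most $dD$.
\end{proof}

This completes the proof of Theorem \ref{ext}.

\section{Conclusion}

We estimated the largest number $2^ne^{-\delta n}$ of fixed-points of a threshold model on $n\geq d^3$ players, for large $d$. For unweighted graphs of maximum degree $d$, the loss $\delta$ is between constant multiples of $(\log d)^2/d$ and $(\log d)^3/d$. It has order $(\log d)^2/d$ for robust fixed-points under non-negative weights of load at most $d$. It is $(\frac12+o(1))(\log d)/d$ under arbitrary symmetric weights with maximum degree $d$ and no self-loops.

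Two questions remain. The first is the correct power of the logarithm in the primary model. Theorem \ref{plus} shows that going beyond the power $2$ requires more about the weights than their sign and their load. The second is whether Theorem \ref{ext} has an exact form: does every network of maximum degree $d$ have at most $\binom{d+1}{\lfloor(d+1)/2\rfloor}^{n/(d+1)}$ fixed-points? The case $n=d+1$ is the theorem of \cite{SPI}.

\appendix
\section{On Entropy and Sums of Random Signs}\label{app}

Let $X$ be any random element of $\{-1,1\}^n$. For a set $N$ of coordinates, put $\Delta(N)=|N|\log2-H(X_N)\geq0$. Let $\xi_1,\dots,\xi_K$ be independent uniform signs, and let $a>0$.

\begin{enumerate}
\item[(A1)] A random sign with mean $\mu$ has entropy at most $\log2-\mu^2/2$. This is a case of Pinsker's inequality.

\item[(A2)] Suppose that $B\subset\{-1,1\}^N$ has uniform measure at most $\beta$, where $0<\beta\leq1$, and that $\Prob(X_N\in B)=\alpha$. Then $\Delta(N)\geq\alpha\log(1/\beta)-\log2$. This follows by conditioning on whether $X_N\in B$.

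\item[(A3)] If each coordinate lies in at most $d$ of the sets $N_1,\dots,N_r$, then $\sum_i\Delta(N_i)\leq d\,\Delta(\{1,\dots,n\})$. This is Shearer's inequality \cite{CGFS}, after adding singletons so that each coordinate is covered exactly $d$ times.

\item[(A4)] If $|w_j|\geq a$ for all $j$, then $\sum_jw_j\xi_j$ lies in any given interval of length $4a$ with probability $O(K^{-1/2})$. This is the Erd\H{o}s--Littlewood--Offord inequality \cite{ERD}.

\item[(A5)] If $|w_j|\leq a$ for all $j$ and $\sum_jw_j^2=\sigma^2>0$, then the same probability is $O(a/\sigma)$. This follows from the Berry--Esseen theorem, since $\sum_j|w_j|^3\leq a\sigma^2$.
\end{enumerate}

\end{document}
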